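# Differentiable reservoirs forget exponentially fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard results on the differentiability of reservoir filters, and on the speed at which they forget, start from a contraction hypothesis. We show that in finite dimensions the echo state property can take its place. Every $C^1$ reservoir system with compact state space, bounded derivative, and the echo state property forgets almost every input exponentially fast, for any ergodic input law with full support. At those inputs its functional is Fréchet differentiable with respect to exponentially weighted norms. If the system is analytic, the same holds for every bounded signal perturbed by arbitrarily small noise. Its filter is then also analytic on an open and dense set of bounded inputs, where the functional has absolutely convergent Volterra expansions. No invertibility, monotonicity, controllability, or genericity is assumed. Smoothness cannot be dropped: we construct a one-dimensional Lipschitz reservoir with the echo state property that forgets independent uniform inputs no faster than a power law.

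## 1 Introduction

**Context and preliminary discussion.** A ***reservoir system*** turns an input sequence into an output sequence through the recursion
$$x_t=F(x_{t-1},z_t),\qquad y_t=h(x_t).\tag{1.1}$$
It has the ***echo state property (ESP)*** when each left-infinite input determines a unique output [Jae01, GO19]. On a compact state space the ESP implies the ***fading memory property***, that is, continuity of the output in the product topology [Man20, OR26]. This is a topological statement, and it contains no rate [GO18].

Rates and derivatives are usually obtained by assuming that $F$ contracts the state. Systems with the ESP need not contract, and they may forget slowly. The neuron $x_t=\tanh(x_{t-1}+z_t)$ has the ESP, but along the zero input it forgets at speed $t^{-1/2}$, and its derivatives with respect to past inputs do not decay at all. Critical systems of this kind have been proposed as a source of long memory [May15, May17]. This paper asks how large the set of slowly forgotten inputs can be.

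**Important existing results.** Grigoryeva and Ortega [GO19] developed the differential calculus of reservoir filters in the weighted norms $\|\mathbf z\|_w=\sup_{t\le0}w_{-t}\|z_t\|$, where $w$ decreases strictly from $w_0=1$ to zero. Their sufficient condition is
$$cL_w<1,\qquad L_w:=\sup_t w_t/w_{t+1},\tag{1.2}$$
where $c$ is an *assumed* bound for $\|D_xF\|$, either global or along a solution. Their differential input forgetting property and their analyticity theorem, which leads to Volterra series, rest on the same kind of hypothesis.

Less is known without contraction. Mayer [May15, May17] built critical networks that forget special inputs according to a power law. He observed in one-neuron experiments that random inputs restore exponential decay, and argued heuristically that slow forgetting requires predictable inputs. Wang, Li, and Li [WLL24] derived exponential memory at step inputs for functionals that certain recurrent networks approximate *stably under perturbations of the weights*. Critical systems lack that robustness. The abstract of [CCC25] presents geometric forgetting as a consequence of the ESP and Lipschitz continuity; Proposition 5.4 below shows that these two hypotheses alone do not give it.

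In random dynamics, exponential contraction has been derived from qualitative hypotheses for circle homeomorphisms [Mal17] and for monotone maps [MS20]. For general maps, negativity of the Lyapunov exponents is taken as a hypothesis [BM24].

**Main contributions of the paper.** We prove that *in finite dimensions, the ESP and smoothness produce the contraction that (1.2) assumes*.

- A $C^1$ system with the ESP forgets almost every input at a geometric rate $c<1$, for every ergodic input law with full support (Theorem 5.1). The inputs may be unbounded, and no moment or mixing condition is needed. The functional is differentiable at those inputs whenever (1.2) holds for this *derived* constant $c$.
- An analytic system with the ESP forgets *every* bounded signal exponentially fast once arbitrarily small noise is added. The rate is uniform over bounded sets of signals (Theorem 5.2). Power-law memory in such a system therefore never survives input noise.
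- The filter of an analytic system with the ESP is analytic on a set of inputs that is open and dense for the supremum norm. There the functional has an absolutely convergent Volterra series with exponentially decaying coefficients (Theorem 6.1).

Only the outputs are required to be unique. The states may be multistable or chaotic.

All three results come from one deterministic fact. There are finite input words, which we call *erasers*, each occurrence of which costs the system a fixed fraction of its memory. In the analytic case they can be found arbitrarily close to every signal.

The proof borrows three ideas: constant-rank coordinates from nonlinear realization theory [Jak80], the ergodic approach to the Berger–Wang formula [BW92, Mor12], and the construction of invariant cones from a gap between singular values [BG09].

**Organization of the paper.**

- Section 2 fixes the hypotheses and shows that exponential memory implies differentiability.
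- Section 3 constructs coordinates in which the inputs can steer everything that the output remembers.
- Section 4 is the core of the paper. It defines erasers, quantifies their effect, and proves that they exist.
- Section 5 contains the theorems for random inputs, and examples that delimit them.
- Section 6 treats analyticity and Volterra series.

The more technical proofs are in the appendices.

## 2 The input space and the memory of a reservoir system

Let $X\subset\mathbb R^N$ be compact and nonempty. Let $Z\subset\mathbb R^n$ be closed and convex, with nonempty interior $\mathring Z$; the case $Z=\mathbb R^n$ is allowed. Throughout the paper, $F:X\times Z\to X$ and $h:X\to\mathbb R^d$ satisfy:

**(H1)** $F$ and $h$ extend to $C^1$ maps on open neighborhoods of their domains, and $DF$ is bounded on $X\times Z$.

**(H2)** For each $\mathbf z\in\mathcal Z:=Z^{\mathbb Z_-}$, all solutions $\mathbf x\in X^{\mathbb Z_-}$ of (1.1) have the same output.

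The system is ***analytic*** if the extensions are real analytic. Solutions exist by compactness, so (H2) defines a ***filter*** $U(\mathbf z)=\mathbf y$ and a ***functional*** $H(\mathbf z)=y_0$. We give $\mathcal Z$ the product topology. Finite-dimensional norms are Euclidean, and $C$ denotes a constant that may change from line to line.

A ***word*** is an element $u\in Z^m$, and $|u|=m$ is its length. Words of equal length are compared in the supremum norm. A ***block*** of a sequence is a word formed by consecutive entries. Juxtaposition denotes concatenation in chronological order, and $\mathbf z_{\le t}:=(\dots,z_{t-1},z_t)$. A word or input is ***interior*** if all its entries lie in $\mathring Z$.

Let $F_u(x)$ be the state reached from $x$ under the word $u$. For any solution $\mathbf x$ associated to $\mathbf z$,
$$H(\mathbf zu)=h(F_u(x_0)).\tag{2.1}$$
Thus $H$ is $C^1$ in any finite set of entries. We write $\partial_tH$ for its derivative with respect to $z_{-t}$. An ***observable*** is a function $\mathbf z\mapsto H^i(\mathbf zv)$, where $H^i$ is a component of $H$ and $v$ is a possibly empty word.

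**Lemma 2.1.** *Let $K\ge2$ be a bound for $\|DF\|$ on $X\times Z$ and for $\|Dh\|$ on $X$.*

**(i)** *$H$ and $\partial_tH$ are continuous on $\mathcal Z$, and $\|\partial_tH\|\le K^{t+2}$.*

**(ii)** *If $f$ is continuous on $\mathcal Z$ and $Z_0\subset Z$ is compact, then $\sup_{u\in Z_0^t}\operatorname{diam}f(\mathcal Zu)\to0$ as $t\to\infty$.*

**(iii)** *The Jacobian of finitely many observables with respect to finitely many entries has rank at most $N$.*

The memory that remains after $t$ steps is measured by
$$\Delta_t(\mathbf z):=\operatorname{diam}H(\mathcal Z\,z_{-t+1}\cdots z_0).$$
We say that the system has ***exponential memory at $\mathbf z$ with rate $c\in(0,1)$*** if there are $C,\rho>0$ such that
$$\Delta_t(\mathbf z')+\|\partial_tH(\mathbf z')\|\le Cc^t\quad\text{for all }t\ge0\text{ and all }\mathbf z'\in\mathcal Z\text{ with }\|\mathbf z'-\mathbf z\|_\infty\le\rho.\tag{2.2}$$

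**Proposition 2.2 (Exponential memory implies differentiability).** *If (2.2) holds and $cL_w<1$, then $DH(\mathbf z)\boldsymbol\zeta:=\sum_{t\ge0}\partial_tH(\mathbf z)\zeta_{-t}$ is bounded for $\|\cdot\|_w$, and*
$$H(\mathbf z+\boldsymbol\zeta)=H(\mathbf z)+DH(\mathbf z)\boldsymbol\zeta+o(\|\boldsymbol\zeta\|_w)\qquad\text{for }\mathbf z+\boldsymbol\zeta\in\mathcal Z.$$

**Remark 2.3.** This statement concerns the functional. With the same weight in the domain and the target, even the memoryless filter $U(\mathbf z)_t=\tanh z_t$ is not Fréchet differentiable at zero. Indeed, a unit impulse at time $-t$ has norm $w_t$ and leaves a remainder of norm $(1-\tanh1)w_t$. The statements on filters in [GO19, Section 5.1] need this qualification. Our proofs do not use them.

## 3 Local coordinates for the reservoir functional

Let $k\le N$ be the largest rank attained, at any input, by the Jacobians in Lemma 2.1(iii). If $k=0$, then $H$ is constant and our theorems are trivial, so assume $k\ge1$. An interior input at which the rank $k$ is attained is called ***regular***. Regular inputs exist, since interior inputs are dense and the Jacobians are continuous.

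A ***chart*** consists of:

- a $k$-tuple of observables $\pi:\mathcal Z\to\mathbb R^k$ and an open ball $B\subset\mathbb R^k$;
- a map $\phi:\overline B\to\mathcal Z$ with finitely many nonconstant entries, which are $C^1$ near $\overline B$, and analytic if the system is;
- a nonempty open set $\mathcal G$ of interior words of a common length, called ***gates***.

We require, for all $\mathbf z\in\mathcal Z$:

**(C1)** For $g\in\mathcal G$, we have $\pi(\mathbf zg)\in B$ and $f(\mathbf zg)=f(\phi(\pi(\mathbf zg)))$ for every observable $f$.

**(C2)** The map $g\mapsto\pi(\mathbf zg)$ is a submersion on $\mathcal G$.

In other words, after a gate everything that the output remembers is summarized by $k$ numbers, and the gate can move them in every direction.

**Lemma 3.1.** *Every regular input ends with a gate of some chart.*

Fix $\mathbf z^*\in\mathcal Z$ and $g^*\in\mathcal G$. By (C2) and the implicit function theorem with a continuous parameter, there is a continuous ***steering map*** $\gamma(\mathbf z,\zeta)\in\mathcal G$. It is defined near $(\mathbf z^*,\pi(\mathbf z^*g^*))$, equals $g^*$ at that point, and satisfies
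$$\pi\big(\mathbf z\,\gamma(\mathbf z,\zeta)\big)=\zeta.\tag{3.1}$$

A word ***enters*** a chart if it ends with one of its gates. Given charts $\alpha,\beta$, a word $u$ that enters $\beta$, and any word $v$, define on $\overline B_\alpha$
$$G_u(\xi):=\pi_\beta(\phi_\alpha(\xi)u)\in B_\beta,\qquad h_v(\xi):=H(\phi_\alpha(\xi)v).$$
We call $G_u$ a ***transition map*** and omit the charts from the notation. The components of $\mathbf z\mapsto\pi_\beta(\mathbf zu)$ are observables. Hence, if $\mathbf z$ ends with a gate of $\alpha$, (C1) gives
$$\pi_\beta(\mathbf zu)=G_u(\pi_\alpha(\mathbf z)),\qquad H(\mathbf zv)=h_v(\pi_\alpha(\mathbf z)).\tag{3.2}$$
In particular $G_{uu'}=G_{u'}\circ G_u$. By Lemma 2.1(i), $DG_u(\xi)$ is continuous in $(\xi,u)$, and for any finite family of charts
$$\|DG_u\|\le CK^{|u|},\qquad\|Dh_v\|\le CK^{|v|}.\tag{3.3}$$

**Lemma 3.2 (Loops do not expand).** *If a transition map from a chart to itself satisfies $G_u(\xi)=\xi$, then the spectral radius $\operatorname{spr}DG_u(\xi)$ is at most one.*

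**Proof.** By Lemma 2.1(ii), the iterates $G_u^j=G_{u\cdots u}$ converge to $\xi$ uniformly on $B$. Thus $\xi$ is Lyapunov stable. A fixed point of a $C^1$ map in $\mathbb R^k$ with an eigenvalue of modulus greater than one is unstable. ∎

## 4 Erasers and the contraction that they produce

### 4.1 The effect of erasers on the memory

We write $\Lambda^rM$ for the $r$-th exterior power of a $k\times k$ matrix $M$. Its norm is the product of the $r$ largest singular values of $M$, and $\Lambda^{k+1}M=0$. Given a chart and $\xi,\zeta\in B$, set
$$\mathcal M_r(\xi,\zeta):=\{\Lambda^rDG_u(\xi)\;:\;u\text{ enters the chart and }G_u(\xi)=\zeta\}.$$

An interior word $e$ is an ***$r$-eraser*** of the chart if $e=au$, where both $a$ and $u$ enter the chart, and the following holds. For all $a',u'$ sufficiently close to $a,u$ and all $\xi\in\pi(\mathcal Za')$, there is a finite expansion
$$\Lambda^rDG_{u'}(\xi)=\sum_j\tau_jM_j,\qquad M_j\in\mathcal M_r(\xi,G_{u'}(\xi)),\qquad\sum_j|\tau_j|\le\tfrac12.\tag{4.1}$$
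The $r$-erasers of a chart form an open set. The definition involves no metric on the states: it compares one way of going between two points with the other ways of doing so.

A ***compact family*** $\mathcal E$ is a finite union of compact sets $\mathcal E_\alpha$, each made of words of a common length that enter a chart $\alpha$. Each word is regarded as labeled by its index $\alpha$.

Put $b:=(N+1)\log K$. Given an integer $T\ge1$ and a continuous, nondecreasing, unbounded function $\chi:[0,\infty)\to[0,\infty)$, we penalize long words and large entries by
$$\omega(v):=\exp\Big(b\,|v|\,\mathbf 1_{\{|v|\ge T\}}+\sum_{i=1}^{|v|}\chi(\|v_i\|)\Big).$$
For words of bounded length with bounded entries, $T$ and $\chi$ can be chosen so that $\omega=1$.

**Proposition 4.1.** *Let $\mathcal E$ be a compact family and $1\le r\le k$. Set $\theta=1/2$ if $\mathcal E$ consists of $r$-erasers, and $\theta=1$ otherwise. For all $T$, $\chi$, and $\theta'>\theta$, there is $C$ such that*
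$$\|\Lambda^rDG_{v_1e_1\cdots v_me_m}(\xi)\|\le C\,(\theta')^m\,\omega(v_1)\cdots\omega(v_m)$$
*for all $m\ge1$, all words $v_i$, all $e_i\in\mathcal E$, and all $\xi$ in the closed ball of any chart of the family.*

For a word $u$, let $\mathsf m(u)$ be the largest number of disjoint blocks of $u$ that belong to $\mathcal E$. Let $\mathsf q_T(u)$ be the number of positions of $u$ covered by blocks of length $T$ that contain no word of $\mathcal E$.

**Corollary 4.2 (The memory estimate).** *Let $\mathcal E$ be a compact family of $1$-erasers. For all $T$ and $\chi$ there is $C$ such that, for all $\mathbf z\in\mathcal Z$ and $t\ge0$, with $u=z_{-t+1}\cdots z_0$,*
$$\Delta_t(\mathbf z)+\|\partial_tH(\mathbf z)\|\le C\exp\Big(-\tfrac14\mathsf m(u)+b\,\mathsf q_T(u)+\sum_{i=0}^{t-1}\chi(\|z_{-i}\|)\Big).\tag{4.2}$$

**Proof.** Let $m=\mathsf m(u)$. If $m=0$, then $t<T$ or $\mathsf q_T(u)=t$, and the boundedness of $H$ and Lemma 2.1(i) suffice. Otherwise write $u=v_0e_1v_1\cdots e_mv_m$ with $e_i\in\mathcal E$. By (3.2),
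$$H(\mathbf z'u)=\big(h_{v_m}\circ G_{v_1e_2\cdots v_{m-1}e_m}\big)\big(\pi(\mathbf z'v_0e_1)\big),$$
where the transition map is omitted if $m=1$.

The inner function of $\mathbf z'$ takes values in a ball, and its derivative with respect to $z'_0$ has norm at most $CK^{|v_0|}$. We bound the Lipschitz constant of the outer function on that ball by (3.3) and Proposition 4.1, with $\theta'=e^{-1/4}$. Since $K^{|v|}\le K^T\omega(v)$, the left side of (4.2) is at most $Ce^{-m/4}\prod_{i=0}^m\omega(v_i)$.

By maximality of $m$, no $v_i$ contains a word of $\mathcal E$. Hence $\sum_i|v_i|\mathbf 1_{\{|v_i|\ge T\}}\le\mathsf q_T(u)$. ∎

### 4.2 The existence of erasers

The first lemma shows that a single small derivative, between suitable endpoints, yields an eraser.

**Lemma 4.3.** *Fix a chart, $1\le r\le k$, and an open ball $B_1\subset B$. There are $\xi^*,\zeta^*\in B_1$ and $\delta>0$ with the following property. Let $\mathbf z$ be an interior input that ends with a gate, and let $u$ be an interior word that enters the chart. If*
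$$\pi(\mathbf z)=\xi^*,\qquad G_u(\xi^*)=\zeta^*,\qquad\|\Lambda^rDG_u(\xi^*)\|<\delta,$$
*then $au$ is an $r$-eraser for every sufficiently long final block $a$ of $\mathbf z$.*

**Proof.** Choose $(\xi^*,\zeta^*)\in B_1\times B_1$ maximizing the dimension of $\operatorname{span}\mathcal M_r(\xi,\zeta)$. Choose words $v_jg_j$, with $g_j\in\mathcal G$, whose matrices form a basis of this span.

Replace $g_j$ by $\gamma_j(\phi(\xi)v_j,\zeta)$, where $\gamma_j$ is the steering map at $\phi(\xi^*)v_j$ and $g_j$. This deforms the basis into continuous functions $M_j(\xi,\zeta)\in\mathcal M_r(\xi,\zeta)$. They remain linearly independent on a compact neighborhood $\mathcal N\subset B_1\times B_1$ of $(\xi^*,\zeta^*)$. By maximality, their span contains $\mathcal M_r(\xi,\zeta)$ at every point of $\mathcal N$. Choose $\delta>0$ such that
$$\Big\|\sum_j\tau_jM_j(\xi,\zeta)\Big\|\ge2\delta\sum_j|\tau_j|\qquad\text{for all }(\xi,\zeta)\in\mathcal N\text{ and all real }\tau_j.$$
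If the span is zero, any $\delta$ will do.

For $(\xi,u')$ close to $(\xi^*,u)$ we have $(\xi,G_{u'}(\xi))\in\mathcal N$ and $\|\Lambda^rDG_{u'}(\xi)\|<\delta$, so (4.1) holds. By continuity of $\pi$, the set $\pi(\mathcal Za')$ is as close to $\xi^*$ as we wish when $a$ is long and $a'$ is close to $a$. ∎

The second lemma produces small derivatives. If $(r+1)$-dimensional volumes shrink exponentially and $r$-dimensional ones do not, then certain $r$-dimensional discs can neither fold nor lose area. This is incompatible with their diameters tending to zero.

**Lemma 4.4 (Loss of one neutral dimension).** *Let $B_1\subset\mathbb R^k$ be an open ball and $1\le r\le k$. Let $G_i:B_1\to B_1$, $i\ge1$, be $C^1$ maps whose derivatives are uniformly bounded and uniformly equicontinuous. Write $G_{i,j}:=G_j\circ\cdots\circ G_{i+1}$. Suppose that, as $m\to\infty$, uniformly in $i\ge0$ and on $B_1$:*

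**(a)** *$\operatorname{diam}G_{i,i+m}(B_1)\to0$;*

**(b)** *$\|DG_{i,i+m}\|\le e^{o(m)}$;*

**(c)** *$\|\Lambda^{r+1}DG_{i,i+m}\|\le Ce^{-\kappa m}$ for some $\kappa>0$.*

*Then $\inf\{\|\Lambda^rDG_{i,j}(\xi)\|:0\le i<j,\ \xi\in B_1\}=0$.*

A ***recurrent signal*** is a sequence $\mathbf s\in Z^{\mathbb Z}$, with values in a compact subset of $\mathring Z$, such that every open set of words that occurs in $\mathbf s$ occurs with bounded gaps. By Birkhoff's theorem on minimal sets, the closure of the shift orbit of any sequence with values in a compact subset of $\mathring Z$ contains a recurrent signal. Below, "within $\eta$" means at distance strictly less than $\eta$.

**Lemma 4.5.** *Let $e$ be an interior word within $\eta$ of a block of a recurrent signal $\mathbf s$. There is a recurrent signal that contains $e$ and whose blocks are all within $\eta$ of blocks of $\mathbf s$.*

**Proof.** For some $\eta'<\eta$, blocks within $\eta'$ of $e$ occur in $\mathbf s$ with bounded gaps. Select disjoint ones with bounded gaps and overwrite them by $e$. Every block of a certain fixed length now contains $e$, and this property passes to the orbit closure. Any recurrent signal in that closure has the required properties. ∎

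**Theorem 4.6 (The ESP produces erasers).** *Let $\mathbf s$ be a recurrent signal that contains a gate. For every $\eta>0$, some $1$-eraser is within $\eta$ of a block of $\mathbf s$.*

**Proof.** The signal contains two disjoint gates of the same chart. It therefore contains a $(k+1)$-eraser, because (4.1) is trivial for $r=k+1$. It suffices to prove the following claim. The theorem then follows by applying the claim and Lemma 4.5 alternately for $r=k,\dots,1$, with $\eta/k$ in place of $\eta$.

*Claim. If a recurrent signal $\mathbf s$ contains an $(r+1)$-eraser $e$, then some $r$-eraser is within $\eta$ of a block of $\mathbf s$.*

We work in the chart of $e$. Shift time so that $e$ ends at time $0$, and write $\mathbf s_{\le0}=\mathbf z^*g^*$ with $g^*\in\mathcal G$. Choose a neighborhood $O$ of $\mathbf z^*$ and an open ball $B_1\subset B$ centered at $\pi(\mathbf s_{\le0})$, such that the steering map is defined on $O\times B_1$ and stays within $\eta/2$ of $g^*$. Let $\mathcal E$ be a compact neighborhood of $e$ made of $(r+1)$-erasers.

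Take a small neighborhood $W$ of a long final block of $\mathbf s_{\le0}$. We can arrange that every word in $W$ ends with a word of $\mathcal E$ and has the form $vg$, where
$$\mathcal Zv\subset O,\qquad g\text{ is a gate within }\eta/2\text{ of }g^*,\qquad\pi(\mathcal Zvg)\subset B_1.$$
By recurrence, $s_1s_2\cdots=u_1u_2\cdots$, where the words $u_i$ have bounded lengths and end with words of $W$. Write $u_i=v_ig_i$ with $g_i\in\mathcal G$. For $\xi,\zeta\in B_1$, the word
$$u_i[\xi,\zeta]:=v_i\,\gamma(\phi(\xi)v_i,\zeta)$$
is within $\eta$ of $u_i$. Its transition map sends $\xi$ to $\zeta$, and by (3.3) its derivative is bounded independently of $i,\xi,\zeta$.

The maps $G_i:=G_{u_i}|_{B_1}$ satisfy the hypotheses of Lemma 4.4. The words $u_i$ lie in a compact set, which gives boundedness and equicontinuity. Condition (a) follows from Lemma 2.1(ii). Conditions (b) and (c) follow from Proposition 4.1, for the exterior powers $1$ and $r+1$, with $T$ and $\chi$ chosen so that the penalties equal one. If $r=k$, condition (c) is trivial.

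Take $\xi^*,\zeta^*,\delta$ from Lemma 4.3. Lemma 4.4, applied to $G_3,G_4,\dots$, gives $2\le i<j$ and $\xi\in B_1$ for which $\|\Lambda^rDG_{i,j}(\xi)\|$ is as small as we wish. We can therefore arrange that
$$u:=u_i[\xi^*,\xi]\;u_{i+1}\cdots u_j\;u_{j+1}[G_{i,j}(\xi),\zeta^*]$$
satisfies $G_u(\xi^*)=\zeta^*$ and $\|\Lambda^rDG_u(\xi^*)\|<\delta$.

Finally, steer the last gate of $\mathbf s_{\le0}u_1\cdots u_{i-1}$ to obtain an input $\mathbf z$ with $\pi(\mathbf z)=\xi^*$. Lemma 4.3 yields an $r$-eraser $au$, which is within $\eta$ of a block of $\mathbf s$. ∎

**Corollary 4.7.** **(i)** *There exists a $1$-eraser.*

**(ii)** *Suppose that the system is analytic. For every compact $Z_0\subset\mathring Z$ and every $\eta>0$, there are $1$-erasers $e_1,\dots,e_J$ and an integer $\ell$ such that every word in $Z_0^\ell$ has a block within $\eta$ of some $e_j$.*

**Proof.** **(i)** Apply Theorem 4.6 to the periodic repetition of a gate.

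**(ii)** Let $\mathbf s$ be a recurrent signal, and fix a chart with gates of length $m$. By (2.1), the map $g\mapsto\pi(\mathbf s_{\le-m}g)$ is analytic on the connected set $\mathring Z^m$. It has rank $k$ on $\mathcal G$ by (C2), and hence on a dense set. An arbitrarily small change in the last $m$ entries therefore makes $\mathbf s_{\le0}$ regular.

By Lemma 3.1, some gate is within $\eta/2$ of a block of $\mathbf s$. By Lemma 4.5 and Theorem 4.6, some $1$-eraser is within $\eta$ of a block of $\mathbf s$.

The same conclusion holds for every $\mathbf s\in Z_0^{\mathbb Z}$, since its orbit closure contains a recurrent signal. For a fixed eraser and a fixed position, this is an open condition on $\mathbf s$. Finitely many such open sets cover the compact space $Z_0^{\mathbb Z}$. Take for $\ell$ the length of a window that contains all the corresponding blocks. ∎

## 5 Exponential memory and differentiability without contraction

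A process has ***full support*** if every nonempty open set of interior words has positive probability. When $Z=\mathbb R^n$, any stationary ergodic signal plus independent, nondegenerate Gaussian white noise is ergodic and has full support. This includes noisy observations of a chaotic system.

**Theorem 5.1 (Exponential memory of differentiable reservoirs).** *Assume (H1) and (H2). Let $(z_t)_{t\in\mathbb Z}$ be a stationary ergodic process in $Z$ with full support. There is $c\in(0,1)$ such that:*

**(i)** *Almost surely, the system has exponential memory at $\mathbf z=(z_t)_{t\le0}$ with rate $c$. In particular, $H$ is differentiable at $\mathbf z$ for every weighted norm with $cL_w<1$.*

**(ii)** *If the process is i.i.d., then also $\mathbb E\,\Delta_t(\mathbf z)\le Cc^t$.*

**Theorem 5.2 (Any noise restores exponential memory).** *Assume in addition that the system is analytic. Let $(\nu_t)$ be i.i.d. in $\mathbb R^n$, with a law whose support has nonempty interior, and let $M>0$. There are $C>0$ and $c\in(0,1)$ with the following property. Let $\mathbf s$ be any deterministic sequence with $\|\mathbf s\|_\infty\le M$ such that $\mathbf z=\mathbf s+\boldsymbol\nu$ lies in $\mathcal Z$ almost surely. Then the conclusion of Theorem 5.1(i) holds, and $\mathbb E\,\Delta_t(\mathbf z)\le Cc^t$.*

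**Proof of both theorems.** Let $e_1,\dots,e_J$ be $1$-erasers, to be chosen below. Take $0<\rho\le1$ such that the closed balls of radius $2\rho$ around them form a compact family $\mathcal E$ of $1$-erasers. Call a block a ***hit*** if it is within $\rho$ of some $e_j$.

Let $m_t$ and $q_t$ be the quantities $\mathsf m$ and $\mathsf q_T$ for the last $t$ entries of $\mathbf z$, computed with hits in place of words of $\mathcal E$. Put $\Sigma_t:=\sum_{i=0}^{t-1}\chi(\|z_{-i}\|+1)$. After a perturbation of size at most $\rho$, a hit is still a word of $\mathcal E$. Hence (4.2) gives
$$\sup_{\|\mathbf z'-\mathbf z\|_\infty\le\rho}\big(\Delta_t(\mathbf z')+\|\partial_tH(\mathbf z')\|\big)\le C\exp\big(-\tfrac14m_t+bq_t+\Sigma_t\big).\tag{5.1}$$

In both theorems the laws of the entries are tight. For every $\epsilon>0$ we can therefore choose $\chi$ so that
$$\mathbb E\exp\chi(\|z_t\|+1)\le e^\epsilon\qquad\text{for all }t.\tag{5.2}$$
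Indeed, take $R_j\uparrow\infty$ with $\mathbb P(\|z_t\|+1>R_j)\le\epsilon(2e)^{-j}$ for $j\ge1$. Let $\chi$ vanish on $[0,R_1]$, equal $j$ at $R_{j+1}$, and be affine in between.

*Ergodic inputs.* Use one eraser, of length $\ell$, given by Corollary 4.7(i). Let $p>0$ be the probability of a hit at a given position, and put $\kappa:=p/\ell$. The ergodic theorem and a greedy selection of disjoint hits give $\liminf m_t/t\ge\kappa$ almost surely.

Also, $\limsup q_t/t$ is at most the probability that time $0$ lies in a block of length $T$ without hits. This probability tends to zero as $T\to\infty$, since almost surely there are hits on both sides of $0$. Choose $T$ so that it is at most $\kappa/(16b)$, and choose $\chi$ with $\epsilon=\kappa/16$. By Jensen's inequality and the ergodic theorem, $\lim\Sigma_t/t\le\kappa/16$.

The exponent in (5.1) is then at most $-\kappa t/8+o(t)$. Together with Proposition 2.2, this proves Theorem 5.1(i).

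*Independent inputs.* Suppose that the entries are independent and that every block of length $\ell$ contains a hit with probability at least $p>0$. Now put $\kappa:=p/(2\ell)$. We claim that $T$ and $\chi$ can be chosen so that
$$m_t\ge\kappa t,\qquad bq_t\le\kappa t/16,\qquad\Sigma_t\le\kappa t/16\tag{5.3}$$
outside an event whose probability is exponentially small in $t$.

The first inequality follows from Hoeffding's inequality applied to disjoint blocks of length $\ell$. The third follows from (5.2) with $\epsilon=\kappa/32$ and Markov's inequality.

For the second, take $T=2j\ell$ with $(1-p)^j\le\kappa/(128b)$. Cut the last $t$ entries into $\lfloor2t/T\rfloor$ consecutive segments of length $T/2$ and a remainder. Every block of length $T$ contains a whole segment, so $q_t$ is at most $2T$ times the number of segments without hits. By Hoeffding's inequality, the proportion of these segments is at most $\kappa/(64b)$ outside an exponentially unlikely event. This proves (5.3).

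When (5.3) holds, the right side of (5.1) is at most $Ce^{-\kappa t/8}$. The Borel–Cantelli lemma gives exponential memory almost surely. Since $\Delta_t\le2\max_X\|h\|$, we also obtain the bound in expectation. This proves Theorem 5.1(ii).

*Noisy signals.* After translating the noise and changing $M$, we may assume that its support contains $\overline B(0,2\eta)$. The entries of $\mathbf s$ then lie in the compact set
$$Z_0:=\{s:\|s\|\le M,\ \overline B(s,2\eta)\subset Z\}\subset\mathring Z.$$
Take $e_1,\dots,e_J$ and $\ell$ from Corollary 4.7(ii). By compactness, $p_0:=\inf_{\|a\|\le\eta}\mathbb P(\|\nu_0-a\|<\rho)$ is positive. Every block of $\mathbf z$ of length $\ell$ contains a hit with probability at least $p_0^\ell$. The argument for independent inputs applies, with constants that do not depend on $\mathbf s$. ∎

**Remark 5.3.** The same proof, applied to the words $z_1\cdots z_t$, gives an almost sure exponential rate in the forward input forgetting property of [GO19]. The bound in expectation shows that truncating the input to its last $t$ entries produces an exponentially small error in every $L^p$, $p<\infty$. The rate $c$ comes from compactness arguments and is not explicit. Inputs confined to a finite alphabet are not covered.

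### 5.1 Examples

**Standard architectures.** Echo state networks $F(x,z)=\tanh(Ax+Wz+\beta)$ on $X=[-1,1]^N$ are analytic and satisfy (H1) with $Z=\mathbb R^n$. Gated networks and state-affine systems are also analytic, and they satisfy (H1) when $Z$ is compact and they leave a compact set of states invariant. With an analytic readout, the ESP is the only hypothesis left to check.

**Exceptional inputs exist.** The neuron $y_t=x_t=\tanh(x_{t-1}+z_t)$ has the ESP, because $|\tanh a-\tanh a'|\le2\tanh(|a-a'|/2)$. It satisfies $\partial_tH(\mathbf 0)=1$ for all $t$. Thus "almost surely" cannot be replaced by "always".

**Finite dimension is needed.** The functional $\sum_{t\ge0}(1+t)^{-2}z_{-t}$ on $[-1,1]^{\mathbb Z_-}$ is linear and has fading memory. Its $\Delta_t$ has order $1/t$ at every input.

**Smoothness is needed.** This is the content of the next result.

**Proposition 5.4 (A Lipschitz reservoir with long memory).** *There are $\eta>0$ and a $1$-Lipschitz function $f$ such that $y_t=x_t=f(x_{t-1})+z_t$ defines a system with the ESP on $X=[-1,1]$, $Z=[-\eta,\eta]$, and, for independent uniform inputs,*
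$$\mathbb P\Big(\Delta_t(\mathbf z)\ge\frac{\eta^2}{256\,t^2}\Big)\ge\frac13\qquad\text{for all }t\ge1.$$

## 6 Analyticity and Volterra series on an open and dense set of inputs

Let $\ell^\infty_-$ denote the spaces of bounded left-infinite sequences. We write $\boldsymbol\zeta^{\mathbf a}$ for a monomial of degree $|\mathbf a|$ in the scalar coordinates of $\boldsymbol\zeta$. Its ***lag*** is the largest $j$ such that a coordinate of $\zeta_{-j}$ appears in it.

**Theorem 6.1 (Analyticity from the ESP).** *Assume (H1) and (H2), and that the system is analytic. There is an open subset $\mathcal O$ of $\ell^\infty_-(\mathbb R^n)$, contained and dense in $\mathcal Z\cap\ell^\infty_-(\mathbb R^n)$, such that $U:\mathcal O\to\ell^\infty_-(\mathbb R^d)$ is analytic.*

*At each $\mathbf z\in\mathcal O$ the system has exponential memory. Moreover, there are $C,R>0$ and $c\in(0,1)$ such that, for all sufficiently small $\|\boldsymbol\zeta\|_\infty$,*
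$$H(\mathbf z+\boldsymbol\zeta)=H(\mathbf z)+\sum_{\mathbf a\ne0}g_{\mathbf a}\,\boldsymbol\zeta^{\mathbf a},\qquad\|g_{\mathbf a}\|\le C\,c^{\operatorname{lag}(\mathbf a)}R^{-|\mathbf a|},$$
*and this Volterra series converges absolutely.*

**Proof.** Let $\mathcal O$ consist of the inputs, with values in a compact subset of $\mathring Z$, for which there are $T$ and a compact family $\mathcal E$ of $1$-erasers such that every block of length $T$ contains a word of $\mathcal E$.

This set is open, because $\mathcal E$ has a compact neighborhood made of erasers. To prove density, move a bounded input slightly toward a fixed point of $\mathring Z$. Then use Corollary 4.7(ii) to overwrite one block by a nearby eraser in each consecutive window of length $\ell$. Exponential memory on $\mathcal O$ follows from (4.2), with $\chi$ vanishing on the relevant range.

*Contracting transition maps.* Fix $\mathbf z\in\mathcal O$. Select one eraser in each consecutive window of length $T$, and let $0\ge t_0>t_1>\cdots$ be the final times of every $m$-th selected eraser. Let $u_i$ be the block of $\mathbf z$ in $(t_{i+1},t_i]$. Put $\xi_i:=\pi(\mathbf z_{\le t_i})$, in the chart of the eraser that ends at $t_i$.

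Apply Proposition 4.1 to a compact neighborhood of $\mathcal E$, with penalties equal to one. For a large fixed $m$, there is $\rho_0>0$ such that $\|DG_{u'}\|\le1/4$ on the whole ball of the chart, for every real word $u'$ within $\rho_0$ of $u_i$.

*Holomorphic extension.* Only finitely many charts and word lengths are involved. The maps $(\xi,u)\mapsto G_u(\xi)$ and $(\xi,v)\mapsto h_v(\xi)$ are analytic by (2.1), and we evaluate them on compact sets. They therefore extend holomorphically to neighborhoods of a uniform radius, with bounded derivatives up to order two.

Choose $\rho_1>0$ so that $\|DG_{u'}(\xi)\|\le1/2$ for complex $\xi,u'$ at distance at most $\rho_1$ from $\xi_{i+1},u_i$. Choose $\rho\le\min(\rho_0,\rho_1)$ so that $\|G_{u'}(\xi_{i+1})-\xi_i\|\le\rho_1/2$ for complex $u'$ within $\rho$ of $u_i$.

Let $\mathbf z'$ be a complex sequence with $\|\mathbf z'-\mathbf z\|_\infty<\rho$, and let $u_i'$ be its corresponding blocks. Then $G_{u'_i}$ is a $1/2$-contraction from the closed complex $\rho_1$-ball around $\xi_{i+1}$ into the one around $\xi_i$. Hence
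$$\xi_i(\mathbf z'):=\lim_{j\to\infty}G_{u'_i}\circ\cdots\circ G_{u'_{j-1}}(\xi_j)$$
is a uniform limit of holomorphic functions of $\mathbf z'$. For real $\mathbf z'$ it equals $\pi(\mathbf z'_{\le t_i})$, by (3.2) and the contraction on the real balls.

Each output has the form $U(\mathbf z')_t=h_{v'}(\xi_i(\mathbf z'))$, where $v'$ is a block of bounded length. The outputs thus extend to holomorphic functions that are bounded uniformly in $t$. Their Cauchy estimates are also uniform in $t$, so $U$ is analytic near $\mathbf z$ as a map into $\ell^\infty_-(\mathbb R^d)$.

*The Volterra series.* Let $H_j(\boldsymbol\zeta)$ be the extension of $H(\mathbf z+\boldsymbol\zeta)$ with the entries of $\boldsymbol\zeta$ before time $-j$ set to zero, and put $H_{-1}:=H(\mathbf z)$. The complex contractions show that $H_j$ converges to the extension of $H$, and that $\|H_j-H_{j-1}\|\le Cc^j$ for some $c<1$.

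The Taylor series of $H_j-H_{j-1}$ consists of monomials of lag $j$. Cauchy's inequalities on the polydisc of radius $R:=\rho/(2\sqrt n)$ give the bound for $g_{\mathbf a}$. If $\|\boldsymbol\zeta\|_\infty\le xR$ with $x<1$, the sum of the norms of all the terms is at most $C\sum_jc^j(1-x)^{-n(j+1)}$. This is finite when $(1-x)^n>c$. ∎

## 7 Appendices

### 7.1 Proof of Lemma 2.1

**(i)** Since $Z^m$ is the closure of its interior, the derivative of (2.1) with respect to $u$ does not depend on the solution chosen. The chain rule expresses $\partial_tH(\mathbf z)$ as a product of $t+2$ matrices of norm at most $K$. Each of them is continuous in the pair $(\mathbf z,\mathbf x)$, and so is $H(\mathbf z)=h(x_0)$. If $\mathbf z^j\to\mathbf z$, every subsequence has a further subsequence along which associated solutions converge to a solution for $\mathbf z$. Continuity follows.

**(ii)** Otherwise there are words $u_j$ with entries in $Z_0$ and $|u_j|\to\infty$, and inputs $\mathbf z^j,\tilde{\mathbf z}^j$, such that $f(\mathbf z^ju_j)-f(\tilde{\mathbf z}^ju_j)$ stays away from zero. Along a diagonal subsequence both arguments converge to the same input, which contradicts continuity.

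**(iii)** By (2.1), any finite list of observables, evaluated at $\mathbf zu$, is a $C^1$ function of $F_u(x_0)\in\mathbb R^N$. ∎

### 7.2 Proof of Proposition 2.2

Put $L:=L_w>1$ and $\epsilon:=\|\boldsymbol\zeta\|_w$, so that $\|\zeta_{-t}\|\le\epsilon L^t$. The operator $DH(\mathbf z)$ is bounded because $\sum_t(cL)^t<\infty$.

Let $j$ be the first nonnegative integer with $\epsilon L^j>\rho$; it tends to infinity as $\epsilon\to0$. Let $\boldsymbol\zeta'$ be obtained from $\boldsymbol\zeta$ by setting $\zeta_{-t}=0$ for $t\ge j$. Then $\|\boldsymbol\zeta'\|_\infty\le\rho$, and
$$\|H(\mathbf z+\boldsymbol\zeta)-H(\mathbf z+\boldsymbol\zeta')\|\le\Delta_j(\mathbf z+\boldsymbol\zeta')\le Cc^j\le C(cL)^j\epsilon/\rho=o(\epsilon).$$
The mean value inequality bounds $\|H(\mathbf z+\boldsymbol\zeta')-H(\mathbf z)-DH(\mathbf z)\boldsymbol\zeta\|$ by
$$\epsilon\sum_{t<j}L^t\sup_{0\le\tau\le1}\|\partial_tH(\mathbf z+\tau\boldsymbol\zeta')-\partial_tH(\mathbf z)\|+C\epsilon\sum_{t\ge j}(cL)^t.$$
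Each term of the first sum tends to zero by Lemma 2.1(i), and is at most $2C(cL)^t$. By dominated convergence, the whole expression is $o(\epsilon)$. ∎

### 7.3 Proof of Lemma 3.1

Let $\mathbf z^*$ be regular. Choose a $k$-tuple of observables $\pi$, and $k$ scalar input coordinates $p\in\mathbb R^k$, such that $\partial_p\pi(\mathbf z^*)$ is invertible. Write $\mathbf z=(p,\mathbf q)$, where $\mathbf q$ collects the remaining coordinates. By confining finitely many recent entries to open boxes inside $Z$, we obtain a basis of convex neighborhoods $P\times\mathcal Q$ of $\mathbf z^*=(p^*,\mathbf q^*)$.

The implicit function theorem with the continuous parameter $\mathbf q$ gives such a neighborhood, on which $\partial_p\pi$ is invertible, and a ball $B'$ centered at $\pi(\mathbf z^*)$, with the following property. For each $(\xi,\mathbf q)\in B'\times\mathcal Q$, the equation $\pi(p,\mathbf q)=\xi$ has exactly one solution $p(\xi,\mathbf q)\in P$. This solution is continuous. At interior points it is $C^1$ in $\xi$ and in any finite set of coordinates of $\mathbf q$. It is analytic in $\xi$ if the system is analytic.

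For an observable $f$, put $\tilde f(\xi,\mathbf q):=f(p(\xi,\mathbf q),\mathbf q)$. The map $(\xi,\mathbf q)\mapsto(\xi,\tilde f(\xi,\mathbf q))$ factors through $(\pi,f)$. Its Jacobians therefore have rank at most $k$. This forces every partial derivative of $\tilde f$ with respect to $\mathbf q$ to vanish at interior points.

Thus $\tilde f(\xi,\mathbf q)=\tilde f(\xi,\mathbf q^*)$ whenever $\mathbf q\in\mathcal Q$ is interior and differs from $\mathbf q^*$ in finitely many coordinates. By density and continuity, the equality holds on all of $\mathcal Q$.

Set $\phi(\xi):=(p(\xi,\mathbf q^*),\mathbf q^*)$, and let $B$ be a smaller concentric ball. Let $\mathcal G$ be a small open neighborhood of a long final block of $\mathbf z^*$. We choose it so that the block includes the coordinates $p$ and so that $\mathcal Z\mathcal G\subset(P\times\mathcal Q)\cap\pi^{-1}(B)$. Then (C1) and (C2) hold. ∎

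### 7.4 Proof of Proposition 4.1

We use two published results. Let $S$ be a homeomorphism of a compact metric space $\Omega$, and let $A$ be a continuous function on $\Omega$ with values in square, possibly singular, matrices. Write $A^m(\mathbf y):=A(S^{m-1}\mathbf y)\cdots A(\mathbf y)$.

**(E1)** The limit of $m^{-1}\log\sup_\Omega\|A^m\|$, taken in $[-\infty,\infty)$, is the supremum of the top Lyapunov exponents of the ergodic invariant probability measures [Mor13, Theorem A.3].

**(E2)** Suppose that an ergodic measure has top exponent $\lambda>-\infty$. The semi-invertible Oseledets theorem [FLQ10, Theorem 4.1] gives, almost everywhere, a measurable splitting $E(\mathbf y)\oplus V(\mathbf y)$ with $E(\mathbf y)\ne0$, such that $A(\mathbf y)$ maps $E(\mathbf y)$ isomorphically onto $E(S\mathbf y)$. Moreover, $m^{-1}\log\|A^m(\mathbf y)x\|\to\lambda$ uniformly for unit vectors $x\in E(\mathbf y)$, and $\limsup m^{-1}\log\|A^m(\mathbf y)|_{V(\mathbf y)}\|<\lambda$.

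**The bound for loops.** Suppose that $G:=G_{v_1e_1\cdots v_me_m}$ maps a chart to itself and fixes $\xi$. Here each $e_i$ enters a chart and, if $\theta=1/2$, is an $r$-eraser; it need not belong to $\mathcal E$. We claim that
$$\operatorname{spr}\Lambda^rDG(\xi)\le\theta^m.\tag{7.1}$$
For $\theta=1$ this follows from Lemma 3.2.

For $\theta=1/2$, expand each of the $m$ erasers by (4.1). The substitutions preserve endpoints. Hence $\Lambda^rDG(\xi)$ is a linear combination of matrices in $\mathcal M_r(\xi,\xi)$, with coefficients whose absolute values sum to at most $2^{-m}$.

The set $\mathcal M_r(\xi,\xi)$ is a semigroup, and by Lemma 3.2 its elements have traces of modulus at most $\binom kr$. Therefore
$$\big|\operatorname{tr}\big((\Lambda^rDG(\xi))^p\big)\big|\le\tbinom kr\,2^{-mp}\qquad\text{for all }p\ge1.$$
Since $\operatorname{spr}M=\limsup_p|\operatorname{tr}M^p|^{1/p}$ for every matrix $M$, (7.1) follows.

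**A compact model.** Consider letters $y=(\alpha,\xi,v,e)$, where $\alpha$ is a chart of the family, $\xi\in\overline B_\alpha$, $v$ is a word, and $e\in\mathcal E_\beta$ for some $\beta$. We say that $y$ starts at $(\alpha,\xi)$ and ends at $(\beta,G_{ve}(\xi))$. The letters form a locally compact, second countable Hausdorff space. Let $\mathcal Y$ be its one-point compactification, and define
$$A(y):=\omega(v)^{-1}\Lambda^rDG_{ve}(\xi),\qquad A(\infty):=0.$$
By (3.3), $\|A(y)\|\le CK^{r|v|}/\omega(v)$. This tends to zero at infinity, so $A$ is continuous.

Let $\Omega\subset\mathcal Y^{\mathbb Z}$ consist of the sequences in which $y_i$ ends where $y_{i+1}$ starts, whenever neither letter is $\infty$. This set is compact and invariant under the shift $S$. Put $A(\mathbf y):=A(y_0)$.

Every finite chain of letters extends to an element of $\Omega$ by padding with $\infty$. By (E1), it suffices to show that every ergodic measure has top exponent $\lambda\le\log\theta$. We may assume that $\lambda>-\infty$, so that the letter $\infty$ almost surely does not occur.

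**Closing a typical orbit.** Apply Poincaré recurrence to the preimages of a countable base under the map $\mathbf y\mapsto(\mathbf y,E(S^{-1}\mathbf y))$. We obtain a point $\mathbf y$, along whose orbit (E2) holds, and times $m_j\to\infty$ such that
$$y_{m_j-1}\to y_{-1},\qquad E(S^{m_j-1}\mathbf y)\to E(S^{-1}\mathbf y).$$

The letter $y_{-1}$ ends where $y_0$ starts. By (3.1), we can modify the last gate of $y_{m_j-1}$ to obtain $\tilde y_j\to y_{-1}$ that ends exactly at that point. The modified word may leave $\mathcal E$. For large $j$, however, it still enters its chart, and it is still an eraser if $\theta=1/2$. We define $A(\tilde y_j)$ by the same formula. Since $\omega\ge1$, (7.1) gives
$$\operatorname{spr}M_j\le\theta^{m_j},\qquad M_j:=A(\tilde y_j)\,A^{m_j-1}(\mathbf y).$$

Consider the cone $\mathcal C:=\{x_E+x_V:x_E\in E(\mathbf y),\ x_V\in V(\mathbf y),\ \|x_V\|\le\|x_E\|\}$. Uniformly for unit vectors $x\in\mathcal C$, the vector $A^{m_j-1}(\mathbf y)x$ has norm $e^{(\lambda+o(1))m_j}$, and its direction approaches $E(S^{-1}\mathbf y)$. The matrices $A(\tilde y_j)$ converge to $A(y_{-1})$, which maps that subspace isomorphically onto $E(\mathbf y)$.

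For large $j$, therefore, $M_j$ maps $\mathcal C$ into itself and multiplies norms in $\mathcal C$ by at least $e^{(\lambda-o(1))m_j}$. Iterating $M_j$ gives $\operatorname{spr}M_j\ge e^{(\lambda-o(1))m_j}$. Hence $\lambda\le\log\theta$. ∎

### 7.5 Proof of Lemma 4.4

Suppose that the infimum is $c_0>0$. By (b) and (c), the singular values of $DG_{i,i+m}$ satisfy, uniformly,
$$\sigma_1\le e^{o(m)},\qquad\sigma_r\ge c_0\sigma_1^{1-r}\ge e^{-o(m)},\qquad\sigma_{r+1}\le(C/c_0)e^{-\kappa m},$$
where $\sigma_{k+1}:=0$. Fix a large $m$ and put $Q:=e^{\kappa m/20}\ge10$. Let $\Gamma_j:=G_{(j-1)m,jm}$, choose an orbit $\xi_j=\Gamma_j(\xi_{j-1})$ in $B_1$, and put $M_j:=D\Gamma_j(\xi_{j-1})$. If $m$ is large enough, then
$$\|M_j\|\le Q,\qquad\sigma_{r+1}(M_j)\le Q^{-10},\qquad\sigma_r(M_{j+1}M_j)\ge Q^{-1}.$$

**Invariant cones.** Let $\Pi_j$ be the orthogonal projection onto the span $E_j$ of the first $r$ right singular vectors of $M_j$. Then $\|M_j-M_j\Pi_j\|\le Q^{-10}$, and consequently
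$$\sigma_r(M_{j+1}M_j\Pi_j)\ge Q^{-1}-Q^{-9}\ge1/(2Q).$$
This matrix vanishes on $E_j^\perp$, so $\|M_{j+1}M_jx\|\ge\|x\|/(2Q)$ for $x\in E_j$. Thus $Y_j:=M_jE_j$ has dimension $r$, and $\|M_{j+1}y\|\ge\|y\|/(2Q^2)$ for $y\in Y_j$.

Define $\mathcal C_j:=\{x:\operatorname{dist}(x,Y_j)\le Q^{-5}\|x\|\}$. If $x\in\mathcal C_j$ and $\|x'-M_{j+1}x\|\le Q^{-10}\|x\|$, then
$$\|x'\|\ge\Big(\frac{1-Q^{-5}}{2Q^2}-Q^{-4}-Q^{-10}\Big)\|x\|\ge\frac{\|x\|}{4Q^2},\qquad\operatorname{dist}(x',Y_{j+1})\le2Q^{-10}\|x\|\le Q^{-5}\|x'\|.\tag{7.2}$$
Hence $x'\in\mathcal C_{j+1}$, and $x'\ne0$ if $x\ne0$.

**Discs do not fold.** By equicontinuity, there is $\delta_0>0$ such that $\|D\Gamma_{j+1}(\xi)-M_{j+1}\|\le Q^{-10}$ whenever $\xi\in B_1$ and $\|\xi-\xi_j\|\le\delta_0$. Put $R_j:=\Gamma_j\circ\cdots\circ\Gamma_2$, with $R_1$ the identity.

Choose a ball $B'\subset B_1$ around $\xi_1$ such that $\operatorname{diam}R_j(B')\le\delta_0$ for all $j$. This is possible by (a) for large $j$, and by continuity for the finitely many others.

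Let $Y\subset\mathcal C_1$ be an $r$-dimensional subspace, and let $D$ be the intersection of $B'$ with a translate of $Y$. We apply (7.2) inductively to differences of pairs of points. It shows that $R_j$ is injective on $D$, and that all differences of points of $R_j(D)$ lie in $\mathcal C_j$.

The orthogonal projection onto $Y_j$ is therefore injective on $R_j(D)$, with a $2$-Lipschitz inverse. The $r$-dimensional measure of $R_j(D)$ is thus at most $C(\operatorname{diam}R_j(B'))^r$, which tends to zero.

**Conclusion.** Let $\mathbf e_Y$ be a unit $r$-vector that represents $Y$. The area formula on each $D$, and Fubini's theorem over the translates of $Y$, give
$$\int_{B'}\|\Lambda^rDR_j(\xi)\,\mathbf e_Y\|\,d\xi\longrightarrow0.$$
This holds for every $Y$ close to $Y_1$. The corresponding $r$-vectors span $\Lambda^r\mathbb R^k$, because an alternating form that vanishes on an open set of $r$-tuples is zero. It follows that $\int_{B'}\|\Lambda^rDR_j\|\to0$, which contradicts the lower bound $c_0$. ∎

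### 7.6 Proof of Proposition 5.4

Enumerate the open subintervals $J_1,J_2,\dots$ of $(-1,1)$ with rational endpoints. Start from the function $g_0=1$ on $\mathbb R$ and from $\ell_0=1$. At step $j$, choose an interval in $J_j$ on which $g_{j-1}$ is constant, of length $2\ell_j$ with $\ell_j\le\ell_{j-1}/4$. Obtain $g_j$ by changing the sign on its left half.

The functions $g_j$ converge almost everywhere to a function $g$ with values $\pm1$. The changes after step $j$ affect a set of measure at most $\ell_j/3$. Hence $g$ takes both values on sets of positive measure in every $J_j$.

Any primitive $f$ of $g$ therefore satisfies $|f(x)-f(x')|<|x-x'|$ for distinct $x,x'\in X$. Choose the additive constant so that $f(X)=[-1+\eta,1-\eta]$, with $\eta>0$. By compactness, $f$ shrinks distances bounded away from zero by a uniform factor. If two solutions for the same input differed at some time, their distance would grow geometrically into the past, which is impossible. This proves the ESP.

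For every $a\in\mathbb R$,
$$\int_{\mathbb R}|g(x+a)-g(x)|\,dx\le4\sum_{j\ge1}\min(|a|,4^{-j})\le4|a|^{1/2}.$$
Comparing $f(x+a)-f(x)$ with $ag(x)$, we obtain
$$\int_{\mathbb R}\big(|a|-|f(x+a)-f(x)|\big)\,dx\le4|a|^{3/2}.\tag{7.3}$$

Put $\tau:=(\eta/(8t))^2$. Replace $z_{-t}$ by $z_{-t}-\tau\operatorname{sign}z_{-t}\in Z$, and let $\delta_j$ be the distance between the original and the modified state at time $j\ge-t$. Almost surely $\delta_{-t}=\tau$, and $\delta_j$ is nonincreasing.

The number $\delta_j$ is almost surely determined by the inputs before time $j$. Conditionally on those inputs, $x_j$ is uniform on an interval of length $2\eta$. Using (7.3) with $a=\pm\delta_j$ gives $\mathbb E[\delta_j-\delta_{j+1}]\le4\tau^{3/2}/\eta$. Hence
$$\mathbb E\,\delta_0\ge\tau-4t\tau^{3/2}/\eta=\tau/2.$$
Since $\delta_0\le\tau$, it follows that $\mathbb P(\delta_0\ge\tau/4)\ge1/3$. Finally, $\Delta_t(\mathbf z)\ge\delta_0$. ∎
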